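# Noise Folding Beyond the Restricted Isometry Limit: The Optimal Noise Figure on Every Support

Claude

*Autonomous unpublished manuscript*

## Abstract

A compressive sensing (CS) receiver that takes $M$ measurements of a $W$-sparse signal in dimension $B$ amplifies white signal noise by roughly $\rho=B/M$. Davenport, Laska, Treichler, and Baraniuk proved this for oracle-assisted recovery, on all supports simultaneously, under the restricted isometry property. That hypothesis requires on the order of $W\log(B/W)$ measurements. This paper examines how far the conclusion extends without it.

We show that every matrix has noise figure at least $(B-W+1)/(M-W+1)$ on some support. As $W\to\infty$, a single random orthoprojector with oracle-assisted recovery attains this value to within a factor $1+o(1)$ on *every* support, provided that $M\ge(1+\varepsilon)M_c$, where
$$M_c=W+\frac{2W\log(B/W)}{\log W}.$$
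When $B/W$ grows like a fixed power of $W$, this is $O(W)$ measurements, and we prove that the threshold is sharp for random orthoprojectors. No matrix achieves noise figure $O(\rho)$ on all supports when $M\le(1-\varepsilon)M_c/2$; the remaining factor of two is left open. Finally, in the same power-law regime, with Gaussian noise and $M\ge(1+\varepsilon)\max\{M_c,2W\}$, an exhaustive decoder attains the optimal noise figure without an oracle if the support persists for polynomially many windows.

## 1 Introduction

Compressive sensing (CS) allows a wideband receiver to sample far below the Nyquist rate when little of its band is occupied. The price is *noise folding*: noise from the whole band enters the few measurements that are taken. Davenport, Laska, Treichler, and Baraniuk [1] quantified this price. If the measurement matrix has orthogonal rows of equal norm and satisfies the restricted isometry property (RIP), then least squares on the true support loses 3 dB per octave of subsampling, wherever the signal lies in the band. Arias-Castro and Eldar [2] reached related conclusions.

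Two questions remain after this analysis. First, it determines the noise figure only up to the RIP constant, so it does not identify the best possible value. Second, it applies only at sampling rates where the RIP can hold, which exceed the occupied bandwidth by a logarithmic factor. The simulations in [1] show oracle-assisted recovery following the 3 dB law well past that point. However, a simulation tests only a few supports, whereas a receiver is built once and should work wherever the emitters appear.

In this paper we address both questions for the worst support. On the negative side, we prove a lower bound on the noise figure that holds for every matrix in every dimension. On the positive side, we show that as the sparsity $W$ grows, one random matrix asymptotically meets this bound on all supports. For $W$-sparse signals in dimension $B$, it needs only slightly more than
$$W\left(1+\frac{2\log(B/W)}{\log W}\right)$$
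measurements. The logarithmic penalty of CS is thus divided by $\log W$, and it becomes a constant when $B$ is polynomial in $W$. We also show that no matrix keeps the noise figure within a constant factor of the 3 dB law using asymptotically fewer than half this many measurements.

The rest of the paper is arranged as follows. Section 2 states the problem, and Section 3 reviews the necessary background. Section 4 proves the lower bound on the noise figure. Section 5 studies how much subsampling is possible before the worst support departs from it. Section 6 removes the oracle for persistent supports, and Section 7 applies the results to the receiver specified in [1]. Section 8 concludes. The longer proofs are in the Appendix.

## 2 Problem Statement

We use the notation of [1], with real vectors and matrices and natural logarithms. Throughout, $2\le W\le M\le B$. The signal $\alpha\in\mathbb R^B$ is supported in a set $\Lambda$ of size $W$, and the receiver observes
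$$y=R(\alpha+n),\qquad R\in\mathbb R^{M\times B}.$$
The noise is white, meaning that $\mathbb En=0$ and $\mathbb E\,nn^T=\sigma^2I_B$. The subsampling factor is $\rho=B/M$, and its largest possible value is $\rho_{\max}=B/W$.

We evaluate a receiver according to three criteria.

- *Noise figure.* On the support $\Lambda$, this is
$$\mathrm{NF}_\Lambda=\sup_{\operatorname{supp}\alpha\subseteq\Lambda}\frac{\mathbb E\|\widehat\alpha-\alpha\|_2^2}{W\sigma^2}.$$
The quantity under the supremum is the ratio ISNR/RSNR of input to recovered signal-to-noise ratio used in [1].
- *Universality.* One matrix must serve all $\binom BW$ supports. If it is drawn at random, the support may be chosen after the draw.
- *Sampling rate.* The number $M$ should be as small as possible.

Until Section 6 the decoder is *oracle-assisted*: it is told $\Lambda$, although the matrix does not depend on $\Lambda$. Our results are expressed through
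$$\beta=\frac{\log\rho_{\max}}{\log W},\qquad M_c=(1+2\beta)W. \tag{1}$$

## 3 Background

### 3.1 Oracle-assisted recovery and the RIP

Let $r_j$ be the columns of $R$, and let $R_\Lambda$ be the submatrix indexed by $\Lambda$. Define the *excess noise factor*
$$X_\Lambda(R)=\frac1W\operatorname{Tr}\big((R_\Lambda^TR_\Lambda)^{-1}\big)=\frac1W\sum_{j\in\Lambda}\frac1{\operatorname{dist}^2\big(r_j,\operatorname{span}\{r_i:i\in\Lambda\setminus\{j\}\}\big)}. \tag{2}$$
The second expression follows from the Schur complement formula. We set $X_\Lambda=\infty$ if $R_\Lambda$ is rank deficient, and write $X_{\max}=\max_{|\Lambda|=W}X_\Lambda$.

If $RR^T=\rho I_M$, then $Rn$ is white with variance $\rho\sigma^2$. The least-squares estimate $R_\Lambda^\dagger y$ therefore satisfies
$$\mathrm{NF}_\Lambda=\rho\,X_\Lambda(R). \tag{3}$$
The same factor governs measurement noise. For any $R$, if $y=R\alpha+e$ with $e$ white of variance $\sigma_e^2$, then the mean squared error of least squares is $W\sigma_e^2X_\Lambda(R)$.

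The RIP of order $W$ with constant $\delta$ requires the eigenvalues of every $R_\Lambda^TR_\Lambda$ to lie in $[1-\delta,1+\delta]$. Theorems 4.1 and 4.3 of [1] rest on its consequence
$$\frac1{1+\delta}\le X_\Lambda(R)\le\frac1{1-\delta}\qquad\text{for all }\Lambda. \tag{4}$$
For $\delta\le1/2$, the RIP forces $M\ge cW\log\rho_{\max}$ with an absolute constant $c>0$ [3]. This corresponds to the subsampling limit $\rho_{\rm cs}\asymp\rho_{\max}/\log\rho_{\max}$ in [1].

### 3.2 Reduction to orthogonal rows

Our lower bounds concern $X_\Lambda$ under the normalization $\|R\|_F^2=B$. The following standard observation transfers them to the noise figure of an arbitrary receiver.

**Lemma 3.1.** *For every $R\in\mathbb R^{M\times B}$ there is an $\widetilde R$ with $\widetilde R\widetilde R^T=\rho I_M$, and hence $\|\widetilde R\|_F^2=B$, such that least squares applied to $y=R(\alpha+n)$ has $\mathrm{NF}_\Lambda\ge\rho X_\Lambda(\widetilde R)$ for every $\Lambda$. If the noise is Gaussian, this holds for every decoder.*

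*Proof.* Choose the rows of $\widetilde R$ orthogonal, of norm $\sqrt\rho$, and spanning a space that contains the row space of $R$. Then $y$ is a linear function of $\widetilde R_\Lambda\alpha_\Lambda+\widetilde Rn$, and $\widetilde Rn$ is white with variance $\rho\sigma^2$. If $R_\Lambda$ is rank deficient, then $\mathrm{NF}_\Lambda=\infty$. Otherwise the first claim is the Gauss–Markov theorem, and the second is the minimaxity of least squares in the Gaussian linear model [4]. ∎

## 4 The Smallest Possible Noise Figure

The bounds in (4) leave open whether a carefully designed matrix can keep the excess noise factor at 1. We now show that the limit is
$$X_*=\frac{M(B-W+1)}{B(M-W+1)}=\frac MB+\left(1-\frac MB\right)\frac M{M-W+1}, \tag{5}$$
which exceeds 1 whenever $M<B$.

**Theorem 4.1.** *Every $R\in\mathbb R^{M\times B}$ with $\|R\|_F^2=B$ satisfies*
$$\binom BW^{-1}\sum_{|\Lambda|=W}\log X_\Lambda(R)\ \ge\ \log X_*.$$
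*Consequently, for every matrix, oracle-assisted least squares has*
$$\max_\Lambda\mathrm{NF}_\Lambda\ \ge\ \frac{B-W+1}{M-W+1}.$$
*For Gaussian noise the last bound holds for every decoder.*

*Proof.* We may assume that every $W$ columns are linearly independent, since otherwise the sum is infinite. Draw $j_1,\dots,j_W$ uniformly without replacement, and set
$$a_k=\mathbb E\log\operatorname{dist}^2\big(r_{j_{k+1}},\operatorname{span}\{r_{j_1},\dots,r_{j_k}\}\big),\qquad 0\le k\le W-1.$$
Jensen's inequality and the normalization give $a_0\le0$.

Fix $k\le W-2$ and condition on $j_1,\dots,j_k$. Project the other $p=B-k$ columns onto the orthogonal complement of the chosen ones, which has dimension $m=M-k$. Call the projections $v_j$. They are nonzero, so we may put $u_j=v_j/\|v_j\|_2$.

The Gram matrix of the $u_j$ has trace $p$ and rank at most $m$. Its squared Frobenius norm is therefore at least $p^2/m$. This gives the Welch bound [5],
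$$\frac1{p(p-1)}\sum_{i\ne j}\langle u_i,u_j\rangle^2\ge\frac{p-m}{m(p-1)}.$$
The squared distance in the definition of $a_{k+1}$ equals
$$\|v_{j_{k+2}}\|_2^2\,\big(1-\langle u_{j_{k+1}},u_{j_{k+2}}\rangle^2\big).$$
By exchangeability, the logarithm of the first factor has unconditional expectation $a_k$. Applying Jensen's inequality and the Welch bound to the second factor, we obtain
$$a_{k+1}\le a_k+\log\frac{(B-k)(M-k-1)}{(M-k)(B-k-1)}.$$
Summing over $k=0,\dots,W-2$ yields $a_{W-1}\le-\log X_*$.

Finally, (2) and the concavity of the logarithm show that the average of $\log X_\Lambda$ is at least $-a_{W-1}$. The statements about the noise figure follow from Lemma 3.1. ∎

Thus the best noise figure that one can hope for is about $(B-W)/(M-W)$ rather than $B/M$. The bound is exact for orthogonal matrices, and for equiangular tight frames when $W=2$. The proof applies without change to complex matrices.

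The average noise amplification of frame subsets has been studied in analog coding. In that literature, the limit of $X_*$ in proportional dimensions appears as the inverse moment of the MANOVA distribution. Haikin, Zamir, and Gavish [6] extended the Welch bound to the third and fourth moments of random subsets. Haikin, Gavish, Mixon, and Zamir [7] give evidence for the conjecture that no family of unit-norm frames asymptotically outperforms the MANOVA value. Theorem 4.1 proves this inequality for noise amplification, in finite dimensions and without assuming that the frame is tight. We are not aware of an earlier proof. It does not address the corresponding conjecture for capacity at finite SNR.

## 5 Impact of Subsampling on the Worst Support

### 5.1 Attaining the bound on every support

By a *random orthoprojector* we mean $\sqrt\rho$ times the first $M$ rows of a uniformly random $B\times B$ orthogonal matrix. Its rows are orthogonal with norm $\sqrt\rho$, as assumed in [1].

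**Theorem 5.1.** *For each $\varepsilon\in(0,1]$ there are constants $C_\varepsilon$ and $W_\varepsilon$ with the following property. Suppose that $W\ge W_\varepsilon$ and $(1+\varepsilon)M_c\le M\le B$. Then, with probability at least $1-6e^{-W}$, a random orthoprojector satisfies*
$$\max_{|\Lambda|=W}|X_\Lambda-X_*|\le C_\varepsilon\,W^{-\varepsilon/(1+\varepsilon)}\log W.$$
*In particular, as $W\to\infty$, oracle-assisted least squares has*
$$\mathrm{NF}_\Lambda=(1+o(1))\,\frac{B-W+1}{M-W+1}$$
*simultaneously for all supports and for any white noise.*

No upper bound on $B$ is assumed. Theorems 4.1 and 5.1 together determine the optimal worst-support noise figure asymptotically throughout this range.

The reason that the RIP is not needed is visible in (2). The RIP controls every singular value of $R_\Lambda$, whereas $X_\Lambda$ is an average of $W$ inverse squared singular values. The proof shows that even on the worst support, only $O(\log W)$ singular values are abnormally small. These can fall almost to $W^{-1/2}$ before they affect the average.

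For a support fixed before the matrix is drawn, it is known that $O(W)$ measurements suffice. Coluccia, Roumy, and Magli [8] compute the expected oracle error for Gaussian matrices, and Price [9] obtains a related guarantee with sparse matrices. The closest result for all supports that we know is due to Chen, Goldsmith, and Eldar [10]. They show that random samplers asymptotically minimize the worst-case capacity loss when $B$, $M$, and $W$ grow proportionally. Like them, we use concentration of spectral statistics [11] for the bulk of the spectrum. The threshold $M_c$ comes from the few singular values outside the bulk.

### 5.2 Sharpness for random orthoprojectors

We say that the dimensions are in the *polynomial regime* $(\beta_0,\mu)$ if
$$W\to\infty,\qquad\beta\to\beta_0\in(0,\infty),\qquad M/W\to\mu\in(1,\infty).$$
In this regime $M=o(W\log\rho_{\max})$, so eventually no matrix has the RIP with $\delta\le1/2$.

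**Theorem 5.2.** *In the polynomial regime $(\beta_0,\mu)$, a random orthoprojector satisfies*
$$\frac{\log X_{\max}}{\log W}\longrightarrow\max\left\{0,\ \frac{2\beta_0}{\mu-1}-1\right\}\qquad\text{in probability.}$$

The exponent is positive exactly when $\mu<1+2\beta_0$. Above this threshold all supports have the same, optimal, noise figure. Below it, some support is worse by a power of $W$.

The upper bound in Theorem 5.2 uses a union bound on sparse singular values, as in the analysis of Blanchard, Cartis, and Tanner [12]. The main work is to show that this union bound has the correct exponent, which requires finding a nearly dependent set of columns. We do this using the spread theorem of Frankston, Kahn, Narayanan, and Park [13], which builds on the work of Alweiss, Lovett, Wu, and Zhang [14].

### 5.3 A limit for every matrix

A structured matrix might tolerate more subsampling than a random one. The next theorem limits the possible gain to one octave.

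**Theorem 5.3.** *There is an absolute constant $c_0>0$ such that, for all $\varepsilon\in(0,1)$ and $W\ge2/\varepsilon$, every $R\in\mathbb R^{M\times B}$ with $\|R\|_F^2=B$ satisfies*
$$X_{\max}(R)\ \ge\ c_0\,\varepsilon\,W^{(1-\varepsilon)\frac{M_c}{2M}-1}.$$

The proof refines the usual packing argument for restricted singular values [3, 15]. It packs neighborhoods of pieces of subspaces in place of neighborhoods of points. This makes the resulting threshold exactly $M_c/2$.

**Corollary 5.4.** *Fix $K>1$, and let $W\to\infty$ and $\rho_{\max}\to\infty$ at any relative rate. Let $M_K$ be the least $M$ for which some matrix, with oracle-assisted least squares, has $\mathrm{NF}_\Lambda\le K\rho$ on every support. Then*
$$(1-o(1))\max\left\{\frac{KW}{K-1},\frac{M_c}2\right\}\le M_K\le(1+o(1))\max\left\{\frac{KW}{K-1},M_c\right\}.$$

*Proof.* Since $W/B\to0$, we have $X_*=(1-o(1))M/(M-W+1)$. The lower bound follows from Lemma 3.1 and Theorems 4.1 and 5.3, with $\varepsilon$ arbitrarily small.

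For the upper bound, take $M=\lceil(1+\varepsilon)\max\{KW/(K-1),M_c\}\rceil$. This is eventually at most $B$. Moreover, $X_*\le M/(M-W)$ is smaller than $K$ by a fixed margin. Theorem 5.1 then gives $X_{\max}\le K$ for large $W$. ∎

Hence $M_K$ has order $W\log B/\log W$. The corollary determines it asymptotically whenever $K\le1+1/(2\beta)$, and to within a factor of two otherwise.

## 6 Removing the Oracle for Persistent Supports

From a single window, the oracle noise figure cannot be attained without support information. Candès and Davenport [16] show that the minimax error contains an additional factor of order $\log\rho_{\max}$. However, emitters often remain at the same frequencies for many windows. This is the setting of spectrum-blind sampling [17], and [1] also mentions streaming as a source of support information.

Suppose that we observe $T$ windows,
$$Y=R(A+N),\qquad A,N\in\mathbb R^{B\times T},$$
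where $N$ has independent $\mathcal N(0,\sigma^2)$ entries. The matrix $A$ has at most $W$ nonzero rows and is otherwise arbitrary. In particular, we assume no minimum amplitude and no rank condition. Define
$$\mathrm{NF}^{(T)}=\sup_A\frac{\mathbb E\|\widehat A-A\|_F^2}{TW\sigma^2}.$$
Let $P_S$ be the orthogonal projector onto the range of $R_S$. The *joint least-squares decoder* chooses a set $\widehat\Lambda$ of size $W$ minimizing $\|(I-P_{\widehat\Lambda})Y\|_F$. It returns $R_{\widehat\Lambda}^\dagger Y$ on the rows in $\widehat\Lambda$ and zero elsewhere. This is an exhaustive search, and we make no claim of computational efficiency.

**Theorem 6.1.** *Suppose that $RR^T=\rho I_M$ and that $\|Rx\|_2\ge s\|x\|_2$ for all $2W$-sparse $x$, where $s>0$. Put $\ell=\log(e^2\rho_{\max})$. For $T\ge\ell$, the joint least-squares decoder satisfies*
$$\sqrt{\mathrm{NF}^{(T)}/\rho}\ \le\ \sqrt{X_{\max}(R)}+\frac Cs\left(\frac\ell T\right)^{1/4}, \tag{6}$$
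*where $C$ is an absolute constant.*

*In particular, consider the polynomial regime with $\mu>\max\{2,1+2\beta_0\}$, and let $T\ge W^\tau$ for a fixed $\tau>8\beta_0/(\mu-2)$. With probability tending to one, a random orthoprojector achieves*
$$\mathrm{NF}^{(T)}=(1+o(1))\,\frac{B-W+1}{M-W+1}.$$
*For every $T$, every matrix and decoder have $\mathrm{NF}^{(T)}\ge(B-W+1)/(M-W+1)$.*

The proof of (6) is a least-squares model selection argument of the kind used in [18]. It shows why a guarantee on every support is useful. When the signal is weak, the noise determines which support the decoder selects, so a bound for the true support alone would not control the error.

## 7 Applying the Results to a Wideband Receiver

The specifications in [1], with a one-second window, give $B=10^9$ and $W=4\cdot10^5$. Thus $\rho_{\max}=2500$ and $\beta\approx0.61$. The table compares the resulting limits. Its entries are leading-order values of asymptotic formulas, not finite-size guarantees or simulation results.

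| Limit | $M/W$ | Subsampling factor |
|---|---|---|
| Estimate of $\rho_{\rm cs}$ in [1] | 15.6 | 160 |
| Threshold $M_c$ for random orthoprojectors | 2.21 | 1130 |
| Bound $M_c/2$ for every matrix | 1.11 | 2260 |

At this level of approximation, a noise figure guarantee for all supports extends almost three octaves beyond $\rho_{\rm cs}$. The folding loss of $10\log_{10}\rho$ dB is still paid. By Theorem 4.1, any receiver loses at least a further $0.28$ dB on some support at $\rho=160$, and a further $1.28$ dB at $\rho=640$.

The results also give a design rule for the window length. Lengthening the window multiplies $B$ and $W$ by the same factor. This leaves $\rho_{\max}$ and $\rho_{\rm cs}$ unchanged, but it decreases $\beta$. To operate at $M=\mu W$, a random orthoprojector needs $W$ to exceed roughly $\rho_{\max}^{2/(\mu-1)}$, while every matrix needs $W$ to exceed roughly $\rho_{\max}^{2/(2\mu-1)}$. A longer window can therefore be exchanged for a lower sampling rate.

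## 8 Conclusions and Recommendations for Future Work

Our findings can be summarized as follows.

- Every matrix has a support on which the oracle-assisted noise figure is at least $(B-W+1)/(M-W+1)$.
- As $W\to\infty$, a random orthoprojector attains this value on all supports once $M\ge(1+\varepsilon)M_c$. In the polynomial regime, this threshold is sharp for random orthoprojectors.
- No matrix keeps the noise figure within a constant factor of $\rho$ on all supports when $M\le(1-\varepsilon)M_c/2$ and $W\to\infty$.
- Under the conditions of Theorem 6.1, persistence of the support can replace the oracle.

We have not closed the factor of two between $M_c/2$ and $M_c$ for arbitrary matrices, and we do not claim that random orthoprojectors have the best threshold. Two practical questions also remain. One is whether structured hardware, such as the random demodulator, has a similar threshold. The other is whether an efficient decoder can match Theorem 6.1.

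## Appendix

We write $s_1(Z)\ge s_2(Z)\ge\cdots$ for the singular values of $Z$. A *standard* Gaussian vector or matrix has independent $\mathcal N(0,1)$ entries. We use the following published facts.

**(F1)** [19] If $f$ is $L$-Lipschitz and $g$ is standard Gaussian, then $\mathbb P(|f(g)-\mathbb Ef(g)|>u)\le2e^{-u^2/2L^2}$. If $m$ is a median of $f(g)$, then $\mathbb P(f(g)>m+u)\le e^{-u^2/2L^2}$. We combine this with Mirsky's inequality $\sum_i(s_i(Z)-s_i(Z'))^2\le\|Z-Z'\|_F^2$.

**(F2)** Let $G$ be a standard $M\times W$ Gaussian matrix with $M\ge W+4$, and put $s_i=s_i(G)/\sqrt M$. Each of the events $s_W<1-\sqrt{W/M}-u$ and $s_1>1+\sqrt{W/M}+u$ has probability at most $e^{-Mu^2/2}$ [20]. Moreover [21, Section 10; 22],
$$\mathbb E\sum_is_i^{-2}=\frac{WM}{M-W-1},\qquad\mathbb P(s_W\le u)\le\left(\frac{eMu}{M-W+1}\right)^{M-W+1}. \tag{7}$$

**(F3)** [23] For $a_i\ge0$, independent standard Gaussians $g_i$, and $H>0$,
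$$\mathbb P\Big(\Big|\sum_ia_i(g_i^2-1)\Big|>2\|a\|_2\sqrt H+2\|a\|_\infty H\Big)\le2e^{-H}.$$

**(F4)** [13, Theorem 1.6, in its binomial form] There is an absolute constant $K_0$ with the following property. Let $\mathcal S$ be a random $W$-element subset of a finite set, and suppose that $\mathbb P(J\subseteq\mathcal S)\le q^{|J|}$ for every set $J$. Select each element of the finite set independently with probability $p\ge K_0q\log W$. Then, with probability $1-o(1)$ as $W\to\infty$, the selected elements contain a set in the support of the law of $\mathcal S$.

Throughout the Appendix we put
$$H=W\log(e^2B/W),\qquad h=\frac HM,\qquad Q=\exp\left(\frac{2H}{M-W}\right).$$
Note that $\binom BWe^{-H}\le e^{-W}$. We begin with an estimate that holds on both sides of the threshold.

**Lemma A.1.** *Fix $\varepsilon\in(0,1]$. Suppose that $W$ is sufficiently large in terms of $\varepsilon$ and that $(1+\varepsilon)W\le M\le B$. With probability at least $1-6e^{-W}$, a random orthoprojector satisfies*
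$$\max_\Lambda|X_\Lambda-X_*|\le\frac{C_\varepsilon}W\left(1+\sqrt{Wh}+hQ\right).$$

*Proof.* It suffices to prove the bound for a fixed $\Lambda$ with failure probability $6e^{-H}$. Constants $C$ in this proof depend only on $\varepsilon$.

Let $G$ be a standard $B\times W$ Gaussian matrix, with first $M$ rows $G_1$ and remaining rows $G_2$. Then $R_\Lambda$ has the law of $\sqrt\rho\,G_1(G^TG)^{-1/2}$. Since $G^TG=G_1^TG_1+G_2^TG_2$, we may write
$$X_\Lambda=\frac1{\rho W}\operatorname{Tr}\big((G_1^TG_1)^{-1}G^TG\big)=\frac MB+\frac1{BW}\sum_{i=1}^W\frac{\chi_i}{s_i^2}. \tag{8}$$
Here $s_i=s_i(G_1)/\sqrt M$, and $\chi_i=\|G_2v_i\|_2^2$ for the right singular vectors $v_i$ of $G_1$. Given $G_1$, the $\chi_i$ are independent chi-squared variables with $B-M$ degrees of freedom.

Set $t=\frac13\big(1-(1+\varepsilon)^{-1/2}\big)$. By (F2), for large $W$,
$$\mathbb P(s_W<2t)\le e^{-Mt^2/2}\le\tfrac12. \tag{9}$$

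*The bulk.* Let $f=\sum_i\max\{s_i,t\}^{-2}$. By Mirsky's inequality, $f$ is a $2t^{-3}\sqrt{W/M}$-Lipschitz function of $G_1$. Hence, except with probability $2e^{-H}$,
$$|f-\mathbb Ef|\le C\sqrt{Wh}.$$
The tail bound in (7) gives $\mathbb Es_W^{-4}\le C$. By (9) and Cauchy–Schwarz,
$$0\le\mathbb E\sum_is_i^{-2}-\mathbb Ef\le CWe^{-Mt^2/4}\le C.$$
Since $M-W\ge\varepsilon M/2$, the expectation in (7) now gives $|\mathbb Ef-WM/(M-W+1)|\le C$.

*The number of outliers.* The function $g=\big(\sum_i(2t-s_i)_+^2\big)^{1/2}$ is $M^{-1/2}$-Lipschitz in $G_1$, and zero is a median by (9). Thus $g^2\le2h$ except with probability $e^{-H}$. In that case at most $2h/t^2$ of the $s_i$ are smaller than $t$.

*The size of the outliers.* By (7), except with probability $e^{-H}$,
$$s_W^{-2}\le\left(\frac{eM}{M-W+1}\right)^2e^{2H/(M-W+1)}\le CQ.$$

When all three estimates hold, we have
$$\left|\sum_is_i^{-2}-\frac{WM}{M-W+1}\right|\le C\big(1+\sqrt{Wh}+hQ\big),\qquad\sum_is_i^{-4}\le C(W+hQ^2). \tag{10}$$
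Apply (F3) conditionally on $G_1$, and use $H/B\le h$. Except with a further probability $2e^{-H}$,
$$\frac1B\left|\sum_i\frac{\chi_i-(B-M)}{s_i^2}\right|\le2\Big(h\sum_is_i^{-4}\Big)^{1/2}+2hs_W^{-2}\le C\big(\sqrt{Wh}+hQ\big).$$
Substituting this and (10) into (8), and comparing with (5), proves the lemma. ∎

*Proof of Theorem 5.1.* We have $H=W(2+\beta\log W)$. The hypothesis on $M$ gives
$$h\le2+\tfrac12\log W,\qquad M-W\ge\varepsilon W+2(1+\varepsilon)\beta W.$$
Therefore $Q\le e^{4/\varepsilon}W^{1/(1+\varepsilon)}$. Since $\varepsilon/(1+\varepsilon)\le1/2$, Lemma A.1 gives the stated error bound. The claim about the noise figure follows from (3) and $X_*\ge1$. ∎

We next establish the existence of nearly dependent columns.

**Lemma A.2.** *In the polynomial regime $(\beta_0,\mu)$, fix $0<\theta<\beta_0/(\mu-1)$. With probability tending to one, a standard $M\times B$ Gaussian matrix $G$ has a set $\Lambda$ of $W$ columns with $s_W(G_\Lambda)\le4W^{-\theta}\sqrt M$.*

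*Proof.* Choose $\zeta\in(0,1)$ and $\beta_1$ such that
$$\frac{\theta(\mu-1)}{1-\zeta}<\beta_1<\beta_0.$$
Put $\kappa=W^{-\theta}$, $D=W^{\beta_1}$, and $t=\frac12(1-\mu^{-1/2})$. We take $W$ large throughout. All densities are with respect to standard Gaussian measure.

*Step 1: a law on nearly singular matrices.* Let $x$ be uniform in $[1,2]^W$, and let $u=x/\|x\|_2$. For an independent standard $M\times W$ Gaussian matrix $G_0$, set
$$Z=G_0\big(I-(1-\kappa)uu^T\big).$$
Given $x$, the rows of $Z$ are independent with law $\mathcal N\big(0,I-(1-\kappa^2)uu^T\big)$. Thus $Z$ has density
$$\varphi(Z)=\kappa^{-M}\int_{[1,2]^W}\exp\left(-\tfrac12(\kappa^{-2}-1)\|Zu\|_2^2\right)dx.$$
Define
$$\mathcal E=\big\{Z:\ s_1(Z)\le3\sqrt M,\ \ s_{W-1}(Z)\ge t\sqrt M,\ \ s_W(Z)\le3\kappa\sqrt M\big\}.$$
We have $s_1(Z)\le s_1(G_0)$ and $Zu=\kappa G_0u$. Also, $Z$ agrees with $G_0$ on $u^\perp$, so $s_{W-1}(Z)\ge s_W(G_0)$. Hence $Z\in\mathcal E$ whenever all singular values of $G_0$ lie in $[t\sqrt M,3\sqrt M]$. By (F2) this has probability at least $1/2$.

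Let $\nu$ be the law of $Z$ conditioned on $\mathcal E$. Its density is at most $2\varphi\mathbf 1_{\mathcal E}$.

*Step 2: under $\nu$, any $k\ge1$ columns have joint density at most $D^k$.* First suppose that the set $S$ of columns has size $k\le(1-\zeta)W$. Given $x$, and before conditioning on $\mathcal E$, the rows of $Z_S$ have covariance $\Sigma=I-(1-\kappa^2)u_Su_S^T$. Since $\Sigma\preceq I$, the density of $Z_S$ is at most
$$(\det\Sigma)^{-M/2}\le(1-\|u_S\|_2^2)^{-M/2}=\left(1+\frac{\|x_S\|_2^2}{\|x_{S^c}\|_2^2}\right)^{M/2}\le\exp\left(\frac{2Mk}{\zeta W}\right).$$
Averaging over $x$ preserves this bound, and conditioning on $\mathcal E$ at most doubles it. The result is at most $D^k$, because $M/W$ is bounded and $D\to\infty$.

Now suppose that $k>(1-\zeta)W$. Fix $Z\in\mathcal E$, and let $v$ be its last right singular vector. Since $\|x\|_2^2\le4W\le4M$,
$$\|Zu\|_2^2\ge\tfrac14t^2\operatorname{dist}^2(x,\mathbb Rv).$$
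Also $\kappa^{-2}-1\ge\kappa^{-2}/2$. The projection of $[1,2]^W$ onto $\mathbb Rv$ has length at most $\sqrt W$. Integrating along $v$ and over $v^\perp$, we obtain
$$\varphi(Z)\le\kappa^{-M}\sqrt W\left(\frac{4\sqrt\pi\,\kappa}t\right)^{W-1}=W^{(\theta(\mu-1)+o(1))W}.$$
The full density of $\nu$ is therefore at most $D^{(1-\zeta)W}\le D^k$. Every marginal density obeys the same bound.

*Step 3: finding such a matrix among the columns of $G$.* Partition $\mathbb R^M$ into $N_0\ge B$ cells of equal Gaussian measure. Using products of sufficiently fine quantile intervals, we can ensure that each cell meeting the ball of radius $3\sqrt M$ has diameter at most $\kappa$.

For $Z\sim\nu$ with columns $z_j$, let
$$\mathcal S=\{(j,\text{the cell containing }z_j):1\le j\le W\}.$$
Step 2 shows that $\mathbb P(J\subseteq\mathcal S)\le(D/N_0)^{|J|}$ for every set $J$ of pairs.

Form $W$ disjoint groups of $L=\lfloor B/W\rfloor$ columns of $G$. Extend each group to an infinite independent Gaussian sequence, and retain an initial segment whose length is an independent Poisson variable of mean $L/2$. Since $L=W^{\beta_0+o(1)}$, with probability tending to one all these lengths are at most $L$. In that case only columns of $G$ are retained.

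Select the pair $(j,\text{cell})$ if a retained vector from group $j$ lies in that cell. These selections are independent, each with probability
$$1-e^{-L/(2N_0)}\ge\frac L{4N_0}\ge K_0\frac D{N_0}\log W.$$
By (F4), with probability tending to one there are $Z\in\mathcal E$ and one column from each group $j$ lying in the same cell as $z_j$. For the set $\Lambda$ of these columns, $\|G_\Lambda-Z\|_F\le\kappa\sqrt W$. Hence $s_W(G_\Lambda)\le4\kappa\sqrt M$. ∎

*Proof of Theorem 5.2.* In the polynomial regime, $X_*=O(1)$, $h=O(\log W)$, and $Q=W^{2\beta_0/(\mu-1)+o(1)}$. Lemma A.1 gives the upper bound on the exponent.

For the lower bound, realize the orthoprojector as $R=\sqrt\rho\,(GG^T)^{-1/2}G$, where $G$ is a standard $M\times B$ Gaussian matrix. Since $M/B\to0$, (F2) shows that with probability tending to one all singular values of $G$ lie in $[\sqrt B/2,2\sqrt B]$. On this event,
$$\frac{\|Gx\|_2}{2\sqrt M}\le\|Rx\|_2\le\frac{2\|Gx\|_2}{\sqrt M}\qquad\text{for all }x. \tag{11}$$
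Lemma A.2 therefore supplies a support with $s_W(R_\Lambda)\le8W^{-\theta}$, and so $X_{\max}\ge W^{2\theta-1}/64$. Let $\theta$ approach $\beta_0/(\mu-1)$. Together with the bound $X_{\max}\ge1$ from Theorem 4.1, this completes the proof. ∎

*Proof of Theorem 5.3.* Put $K=X_{\max}(R)$, which we may assume is finite. Theorem 4.1 gives $K\ge1$. Let $k=\lfloor W/2\rfloor\ge W/3$ and $\eta=\varepsilon/2$.

By the distance formula in (2), $\operatorname{Tr}((R_S^TR_S)^{-1})\le KW$ whenever $|S|\le W$. Consequently,
$$\|Rx\|_2^2\ge\frac{\|x\|_2^2}{KW}\ \text{ for $W$-sparse }x,\qquad\det(R_S^TR_S)\ge(3K)^{-k}\ \text{ for }|S|=k. \tag{12}$$
The second bound uses the arithmetic–geometric mean inequality.

At least $B/2$ columns have squared norm at most 2. From these, form $k$ disjoint groups of size $L=\lfloor B/W\rfloor$. Consider the $L^k$ supports that contain one index from each group. At most $2^kL^{\eta k}$ of them differ from a given one in at most $\eta k$ groups. Greedy selection thus gives a family $\mathcal F$ whose members pairwise differ in more than $\eta k$ groups, with
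$$|\mathcal F|\ge2^{-k}L^{(1-\eta)k}\ge4^{-k}W^{\beta(1-\eta)k}. \tag{13}$$

For $S\in\mathcal F$, let
$$V_S=\{x\in\mathbb R^S:\ 1\le|x_j|\le2\text{ for all }j\in S,\ \ \|R_Sx\|_2^2\le16k\}.$$
If $x$ is uniform on $([-2,-1]\cup[1,2])^S$, then $\mathbb E\|R_Sx\|_2^2\le8k$. Markov's inequality shows that $V_S$ has $k$-dimensional volume at least $2^{k-1}\ge1$.

Points of $V_S$ and $V_{S'}$, for distinct $S,S'\in\mathcal F$, have squared distance at least $2\eta k$, and their difference is $W$-sparse. By (12), their images have squared distance at least $2\eta/(3K)$. Put $r=\sqrt{\eta/(8K)}$. It follows that the sets
$$R_SV_S+\{z\perp\operatorname{range}(R_S):\|z\|_2\le r\},\qquad S\in\mathcal F,$$
are disjoint. They all lie in the ball of radius $5\sqrt k$ in $\mathbb R^M$.

Let $\omega_d$ be the volume of the unit ball in $\mathbb R^d$. Comparing volumes and using (12), we obtain
$$|\mathcal F|\,(3K)^{-k/2}\,\omega_{M-k}\,r^{M-k}\le\omega_M(25k)^{M/2}.$$
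Now $\omega_M\le\omega_k\omega_{M-k}$ and $\omega_k\le(2\pi e/k)^{k/2}$. Hence, for an absolute constant $C$,
$$|\mathcal F|\le(CK/\eta)^{M/2}\,W^{(M-k)/2}.$$
Combining this with (13) and using $k\le M$ gives, for an absolute constant $c>0$,
$$K\ge c\,\eta\,W^{\frac kM(1+2\beta(1-\eta))-1}\ge c\,\eta\,W^{(1-\eta)\frac kW\frac{M_c}M-1}.$$
Finally, $W\ge2/\varepsilon$ implies $k/W\ge(1-\eta)/2$, and $(1-\eta)^2\ge1-\varepsilon$. ∎

*Proof of Theorem 6.1.* Rescale so that $\rho\sigma^2=1$. Then $Y=RA+E$, where $E$ is a standard $M\times T$ Gaussian matrix. Let $\Lambda$ be a set of size $W$ containing the nonzero rows of $A$. For $|S|=W$, put $D_S=(I-P_S)RA$. Define
$$\xi=\max_S\frac{|\langle D_S,E\rangle|}{\|D_S\|_F},\qquad\psi=\max_S\|P_SE\|_F^2-\|P_\Lambda E\|_F^2,$$
with the convention $0/0=0$.

There are at most $e^H$ sets $S$, where $H=W\ell$, and each $\|P_SE\|_F^2$ is chi-squared with $WT$ degrees of freedom. Union bounds with (F1) and (F3), followed by integration of the tails, give
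$$\mathbb E\xi^2\le CH,\qquad\mathbb E\psi\le C\big(\sqrt{WTH}+H\big).$$
The residual at $\widehat\Lambda$ is no larger than the residual at $\Lambda$. Expanding both residuals gives $\|D_{\widehat\Lambda}\|_F^2\le2\xi\|D_{\widehat\Lambda}\|_F+\psi$. For $T\ge\ell$ we conclude that
$$\mathbb E\|D_{\widehat\Lambda}\|_F^2\le4\,\mathbb E\xi^2+2\,\mathbb E\psi\le CW\sqrt{T\ell}.$$

Padding with zero rows, write
$$\widehat A-A=\big(R_{\widehat\Lambda}^\dagger RA-A\big)+R_{\widehat\Lambda}^\dagger E.$$
The first term has at most $2W$ nonzero rows, and $R$ maps it to $-D_{\widehat\Lambda}$. Its expected squared Frobenius norm is therefore at most $Cs^{-2}W\sqrt{T\ell}$.

For the second term, each function $E\mapsto\|R_S^\dagger E\|_F$ is $s^{-1}$-Lipschitz and has mean at most $\sqrt{TWX_{\max}}$. By (F1) and a union bound,
$$\Big(\mathbb E\max_S\|R_S^\dagger E\|_F^2\Big)^{1/2}\le\sqrt{TWX_{\max}}+\frac{C\sqrt{W\ell}}s.$$
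Minkowski's inequality and division by $\sqrt{TW}$ prove (6).

Now consider the polynomial regime. Apply the tail bound in (7) with $2W$ in place of $W$, take a union bound over all sets of size $2W$, and use (11). With probability tending to one, we may take $s=W^{-2\beta_0/(\mu-2)-o(1)}$. The assumption on $T$ makes the last term of (6) tend to zero. Since $\mu>1+2\beta_0$, Theorem 5.1 gives $X_{\max}=X_*+o(1)$.

For the lower bound, reveal $\Lambda$ to the decoder. The argument of Lemma 3.1, applied to the product of $T$ Gaussian linear models, gives $\mathrm{NF}^{(T)}\ge\rho X_{\max}(\widetilde R)$. Theorem 4.1 completes the proof. ∎
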